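# A Barrier for the Search-and-Mix Paradigm in Approximate Nash Equilibrium Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A search-and-mix algorithm for bimatrix games collects strategies from subroutines and then mixes them optimally. Such algorithms can now be analyzed and discovered by machine, and their best published guarantee is about 0.3096. We show that this process cannot reach 1/15 with subroutines of the present kind.

The barrier covers every *dimension-free* subroutine, a class that includes best responses, zero-sum and other convex–concave programs, and stationary points. It allows N^c adaptively chosen strategies in an N×N game, for a small absolute constant c>0. As in the automated analyses, a subroutine may return any output that meets its specification.

We prove two further barriers. A constant-size search phase cannot reach 1/25 even when restarted from every constant-size set of pure strategies, if it uses the three kinds of subroutine above with an arbitrarily small fixed error. No deterministic algorithm reaches 1/15 with N^{o(1)} payoff-vector queries of fixed accuracy. The proofs use no complexity assumption. They rest on an explicit game in Hilbert space that has no 1/15-equilibrium.

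## 1 Introduction

The design of approximation algorithms for Nash equilibria has become partly automatic. Deng, Li and Li [1] observed that the polynomial-time algorithms for ε-approximate Nash equilibria (ε-NE) in bimatrix games [2–8] share one form. A *search phase* finds a few strategies, and a *mixing phase* takes convex combinations of them. They showed how a program can derive the approximation bound from inequalities supplied by the search phase. The LegoNE system [9] turned the subroutines into composable blocks. Li and Li [10] then used such blocks to improve the best bound from 1/3+δ to about 0.30954+δ.

How far can this go? Each new call adds inequalities, and a machine can handle more calls than a person. One might hope that longer programs drive the bound to zero.

We prove that they do not, and we give explicit barriers (Table 1). For the blocks of [10], the best attainable guarantee is thereby determined within a factor of five.

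| Class of algorithms | Budget on N×N games | Cannot guarantee | Result |
|---|---|---|---|
| Dimension-free blocks, then optimal mixing | N^c strategies | 1/15 | Theorem 5.1 |
| Separated dimension-free blocks with any fixed error, restarted from all small supports | O(1) seeds and strategies per run | 1/25 | Theorem 5.3 |
| Deterministic, with payoff vectors of any fixed accuracy η | N^{c(η)} queries | 1/15 | Theorem 5.4 |

*Table 1: Our results. Guarantees are taken over all games and all permitted answers of the subroutines.*

### 1.1 Related work

Rubinstein [11] proved that ε-NE requires quasi-polynomial time for an unspecified small constant ε, assuming the exponential-time hypothesis for PPAD.

Unconditional results concern restricted methods. Constant-size supports cannot beat 1/2 [12], but linear programming escapes that bound. Oblivious sampling [13] and oblivious rounding of sum-of-squares relaxations [14] give no polynomial-time approximation scheme. The communication bound of Göös and Rubinstein [15] implies a polynomial lower bound for approximate payoff-vector queries, even with randomization, again for an unspecified small ε. We know of no earlier explicit barrier for arbitrary compositions of linear programs and descent procedures in bimatrix games.

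Simon and Tomkowicz [16] constructed a three-player Bayesian game without Harsanyi 1/1000-equilibria. Levy [17] deduced that games with compact convex strategy sets and separately continuous payoffs can lack approximate equilibria. We need an example with two players and a much larger gap.

Our construction borrows two ideas. Cutting a function off at a prescribed mass and rescaling it is a classical source of maps without approximate fixed points; see Goebel and Kirk [18]. Making one player imitate the other through a quadratic payoff is standard in equilibrium lower bounds; see Babichenko [19]. Section 5.2 uses random payoffs against small supports, in the spirit of [12]. Section 5.3 adapts the experts construction of Ben-David, Pál and Shalev-Shwartz [20].

### 1.2 The traditional approach

Lower bounds within the paradigm usually take the form of a tight instance for one algorithm. Chen et al. [21] gave such instances for the algorithms of [7] and [8], and [1] explains how to read tightness conditions off the automated analysis.

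This approach does not extend to the whole paradigm. A finite game has an exact equilibrium, and a longer search may find it.

### 1.3 The novel approach

We use a single infinite game against all algorithms. Its strategy sets are weakly compact, so every block has a valid output. Nevertheless, every profile has regret above 1/15.

We run the search phase in this game and keep only the strategies it met, together with some best responses. Each block promises that something holds *for all* strategies, and such a promise survives the deletion of strategies. The run is therefore also a run in a finite game, where it fails.

### 1.4 Main contributions

- We identify a property shared by the standard blocks: their specifications can be met in every bilinear game on closed bounded convex subsets of Hilbert space (Proposition 3.3).
- We construct such a game without 1/15-NE (Theorem 4.1) and derive the barrier for the paradigm (Theorem 5.1).
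- We prove barriers for two natural ways around it, namely enumerating small supports and replacing blocks by arbitrary deterministic computation on approximate payoff vectors (Theorems 5.3 and 5.4).

These are lower bounds for classes of algorithms. They do not show that computing a 1/15-NE is hard for all polynomial-time algorithms.

### 1.5 Organization

Section 2 fixes notation, and Section 3 defines the blocks. Section 4 builds the infinite game. Section 5 proves the barriers, and Section 6 concludes. Two proofs are completed in the appendix.

## 2 Preliminaries

#### Games and regrets

A *Hilbert game* (X,Y,R,C) has nonempty closed bounded convex strategy sets X and Y in real Hilbert spaces. Each payoff function R,C : X×Y → [0,1] has the form ⟨x,Ay⟩+⟨a,x⟩+⟨b,y⟩+c with A bounded and linear. A bimatrix game is the case in which X and Y are simplices.

The sets X and Y are weakly compact, and payoffs are weakly continuous in each argument separately. Hence best responses exist. Put

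$$f_R(x,y)=\max_{x'\in X}R(x',y)-R(x,y),\qquad f_C(x,y)=\max_{y'\in Y}C(x,y')-C(x,y),$$

and f = max{f_R,f_C}. A profile is an ε-NE if f ≤ ε.

#### Tables and mixings

The *table* of strategies x₁,…,x_s and y₁,…,y_t is the array of pairs (R(x_i,y_j), C(x_i,y_j)). A *mixing* of these strategies is a profile in conv{x_i} × conv{y_j}.

#### Standard tools

Besides Hoeffding's inequality, we use three facts.

- **Minimax** [22]. A concave–convex, separately continuous function on a product of nonempty compact convex sets has a saddle point.
- **Ekeland's principle** [23]. Let g be continuous and bounded below on a complete metric space, and let γ>0. Then some z satisfies g(z′) ≥ g(z) − γ·d(z,z′) for all z′.
- **Maurey's sampling.** In a Hilbert space, a convex combination of points of norm at most √2 is within √(2/q) of an average of q of them, with repetition allowed. Indeed, the average of q independent samples has mean squared error at most 2/q.

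## 3 The search-and-mix paradigm

Following [1,9,10], we describe a subroutine by what it promises about its output.

**Definition 3.1 (blocks).** A *block* receives the known strategies and returns finitely many new strategies and real numbers. An output is *valid* if

$$\Psi\ \text{ holds for all } x'_1,\dots,x'_l\in X\ \text{ and }\ y'_1,\dots,y'_l\in Y. \tag{1}$$

Here Ψ is an arbitrary condition on the returned numbers and on the table of the known, returned and primed strategies.

The block is *dimension-free* if it has a valid output for every input in every Hilbert game. It is *separated* if Ψ uses no payoff between two primed strategies.

A *search phase of size n* makes finitely many calls and collects at most n strategies, whatever answers it receives. It chooses each block as an arbitrary function of the current table and the returned numbers. A *run* is an execution with valid outputs. The mixing phase then returns a mixing of the collected strategies that minimizes f. We place no limit on running time.

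Convex combinations of known strategies need no block, since the table determines their payoffs. An arbitrary starting strategy is the output of the block whose condition is always true.

**Example 3.2 (the BBM algorithm [5]).** The first block returns (x,y) such that

$$(R-C)(x',y)\le (R-C)(x,y)\le (R-C)(x,y')\quad\text{for all }x',y'.$$

The other blocks return best responses, such as r with R(x′,y) ≤ R(r,y) for all x′. Once both best responses to (x,y) are known, the table shows which regret is larger, and the algorithm branches accordingly.

**Proposition 3.3.** *For every δ>0, the following are dimension-free blocks or finite sequences of them. The first three are separated.*

1. **Convex–concave programs.** Each of two sides chooses a fixed number of row and column strategies, each with a weight in [0,1]. Let z_i list the weights of side i and the weighted payoffs of its strategies against the known strategies. Side i must keep z_i in a given closed convex set. The objective is a continuous concave–convex function of (z₁,z₂), plus a linear combination of terms λλ′R(x,y) and λλ′C(x,y). In each such term, the weighted strategies (λ,x) and (λ′,y) belong to different sides. The block returns a saddle point or reports infeasibility.

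2. **Stationary points.** The block returns (x,y), best responses w to y and z to x, and ρ∈[0,1]. They satisfy f_R(x,y)=f_C(x,y) unless f(x,y) ≤ δ, and for all x′,y′,

$$\begin{aligned}f(x,y)-\delta\le{}&\rho\,[R(w,y')-R(x,y')-R(x',y)+R(x,y)]\\&+(1-\rho)\,[C(x',z)-C(x',y)-C(x,y')+C(x,y)].\end{aligned}\tag{2}$$

3. **Optimal mixing** of known strategies, up to error δ.

4. **Global maximization**, up to error δ, of any bounded function of the table over a fixed number of new strategies.

The proof is in Appendix A.1. Item 1 includes best responses, equilibria of every zero-sum game aR+bC, and the minimization of f against a fixed opponent together with its dual solution. Thus the algorithms of [3,5–8,10] are built from dimension-free blocks. Those of [2,4] scan pure profiles or small supports, which we treat in Section 5.2.

## 4 A game without approximate equilibria

Let B = {u∈L²[0,1] : u ≥ 0, ‖u‖ ≤ 1} and τ = 3/7. For u∈B define

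$$T(u)=\begin{cases}u\,\mathbf 1_{[0,\sigma]}/\tau, & \|u\|\ge\tau,\ \text{ where }\sigma\text{ is least with }\int_0^\sigma u^2=\tau^2,\\[3pt] \sqrt{u^2+\tau^2-\|u\|^2}\,/\tau, & \|u\|<\tau.\end{cases}$$

The square root is taken pointwise. In both cases T(u) is a nonnegative unit vector and ⟨u,T(u)⟩ ≤ τ.

When the row player picks u∈B and the column player picks v∈B, the payoffs are

$$R(u,v)=\langle u,v\rangle+\tfrac12\,(1-\|u\|^2),\qquad C(u,v)=\langle T(u),v\rangle .$$

Both lie in [0,1].

To allow mixing, identify u with the vector (u, T(u), (1−‖u‖²)/2) in L²⊕L²⊕ℝ. Let X be the closed convex hull of these vectors, and let Y=B. For (u,t,h)∈X and v∈Y, put R=⟨u,v⟩+h and C=⟨t,v⟩. This defines a Hilbert game Γ. Its strategies have norm at most √2, and its payoffs are √2-Lipschitz in each argument.

The row player wants to copy the column player, because

$$R(v,v)-R(u,v)=\tfrac12\|u-v\|^2. \tag{3}$$

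The column player wants to concentrate on an initial piece of that copy. An interval can always be cut again, so this chase never ends.

**Theorem 4.1.** *Every profile of Γ satisfies (8/3)f_R + f_C ≥ 12/49. In particular, f ≥ 36/539 > 1/15.*

The difficulty is that the row player may randomize. We therefore find one column deviation that works against all u at once.

**Lemma 4.2.** *For every b∈B there is b′∈B such that, for all u∈B,*

$$J(u):=\langle b'-b,\,T(u)\rangle+\tfrac43\|u-b\|^2\ \ge\ \tfrac{12}{49}.$$

*Proof.* Put K=4/3, κ=2Kτ=8/7 and a=1+κ=15/7. The target value is Kτ².

**Step 1: Construct the deviation.** Let F(ξ)=∫₀^ξ b², M=F(1) and G=K√(2F). Since G ≤ K√2 < a, the function p=(a−G)b satisfies 0 ≤ p ≤ ab. Substituting x=F(ξ) gives

$$\|Gb\,\mathbf 1_{[0,\sigma]}\|=K F(\sigma)\quad\text{for all }\sigma\in[0,1]. \tag{4}$$

The same substitution gives ‖p‖²=Λ(M), where

$$\Lambda(M)=\int_0^M\big(a-K\sqrt{2x}\big)^2dx=\frac{225}{49}M-\frac{80\sqrt2}{21}M^{3/2}+\frac{16}{9}M^2 .$$

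The function Λ is increasing and Λ(1)<0.99. Set Φ=√(1−Λ(M)) and b′=√(p²+Φ²). Then b′ is a unit vector in B, and b′ ≥ p.

**Step 2: The case ‖u‖ ≥ τ.** Let t=T(u), with cutoff σ. Keeping only the part of ‖u−b‖² on [0,σ], where u=τt, we get

$$K\|u-b\|^2\ge K\tau^2-\kappa\langle t,b\rangle+KF(\sigma).$$

Since b′−ab ≥ −Gb, it follows that

$$J(u)\ge K\tau^2+KF(\sigma)-\langle Gb,t\rangle .$$

The unit vector t is supported on [0,σ]. By (4) and Cauchy–Schwarz, J(u) ≥ Kτ².

**Step 3: The case ‖u‖ < τ.** This is where the constant Φ is used. The calculation is in Appendix A.2. ∎

*Proof of Theorem 4.1.* Fix a column strategy b, and take b′ from Lemma 4.2. Consider

$$\tfrac83\,[R(b,b)-R(x,b)]+[C(x,b')-C(x,b)].$$

By (3) and the lemma, this is at least 12/49 whenever x is one of the vectors that generate X. It is continuous and affine in x, so the bound holds on all of X. The two brackets are at most f_R(x,b) and f_C(x,b). Finally, (12/49)/(11/3)=36/539. ∎

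## 5 Approximation lower bounds

### 5.1 Dimension-free blocks

**Theorem 5.1.** *There is an absolute constant c>0 such that the following holds for all large N. For every search phase of size at most N^c that uses dimension-free blocks, there are an N×N game and a run in it such that every mixing of the collected strategies has f > 1/15.*

*Proof.* Fix q with 2√(2/q) < 36/539 − 1/15, and put c=1/(q+1).

**Step 1: Run the search phase in Γ.** Every call has a valid output. At most n=⌊N^c⌋ strategies are collected.

**Step 2: Restrict the game.** As rows, take the collected row strategies and one best response in Γ to each average of q collected column strategies. Choose the columns symmetrically. Each player has at most n+n^q ≤ N strategies, and we add duplicates to reach N. Payoffs are those of Γ.

Any mixed strategies of this bimatrix game have the same table as the corresponding convex combinations in Γ. Hence every condition (1) remains true. The same calls and outputs therefore form a run in the bimatrix game.

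**Step 3: Bound the regret.** Let (x,y) be a mixing. By Maurey's sampling, y is within √(2/q) of one of the averages in Step 2. Since R is 1-Lipschitz in y, some row earns within 2√(2/q) of the best payoff against y in Γ. The same holds for columns, as C is 1-Lipschitz in x. Theorem 4.1 gives

$$f(x,y)\ge \tfrac{36}{539}-2\sqrt{2/q}>\tfrac1{15}.\qquad∎$$

**Remark 5.2.** A bound derived from the specifications of the blocks holds for every run. So no such derivation, by machine or by hand, can certify 1/15 for these algorithms. The infimum of the guarantees of constant-size programs over the blocks of [10] lies between 1/15 and 0.3096.

### 5.2 Enumerating small supports

A polynomial-time algorithm can also try every constant-size set of pure strategies. For example, the algorithm of [4] guesses samples from an equilibrium and solves linear programs for each guess. The game of Theorem 5.1 does not resist this, since sampling gives it approximate equilibria of constant support.

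A *k-seeded* search phase starts from k distinct pure rows and k distinct pure columns, called *seeds*. It is run once for each choice of seeds. Each run mixes its own seeds and collected strategies, and the best result is returned. Finitely many guessed parameters can be handled one after another within a run.

A run is *δ-accurate* if two conditions hold. First, the table shown to the algorithm is within δ of the true table in every entry. Second, for each call and all primed strategies, Ψ holds on some extension of the shown table that is within δ of the true values.

**Theorem 5.3.** *Fix k, δ>0, and a k-seeded search phase of constant size that uses separated dimension-free blocks and does not depend on the size of the game. There are arbitrarily large bimatrix games in which every choice of seeds has a δ-accurate run whose mixings all satisfy f > 1/25.*

*Proof.* We replace each strategy of Γ by many noisy copies.

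**Step 1: Make room for noise.** Let Q = {(r,c)∈[0,1]² : 10r+7c ≤ 10}. Its vertex set is V={(0,0),(1,0),(0,1),(3/10,1)}. Rescale the payoffs of Γ to

$$P(x,y)=\Big(\frac{1+112R(x,y)}{150},\ \frac{11+42C(x,y)}{105}\Big).$$

For u,v∈B, apply ⟨z,v⟩ ≤ (3/16)‖z‖²+4/3 to z=(8/3)u+T(u). This gives

$$\tfrac83R(u,v)+C(u,v)\le\tfrac83+\langle u,T(u)\rangle+\tfrac3{16}\le\tfrac{1103}{336}.$$

The bound extends to X×Y. So (r,c)=P(x,y) satisfies 10r+7c ≤ 1199/120 < 10. Since also r>0 and 0<c<1, the point P(x,y) lies in the interior of Q.

**Step 2: Add the seeds to Γ.** For each possible seed table S∈V^{k×k}, define a game Γ_S. The row player mixes over k seeds and *ordinary* strategies (x,π)∈X×Q^k. The column player mixes over k seeds and ordinary strategies (y,π′)∈Y×Q^k. The payoff pairs are:

| | ordinary (y,π′) | seed j |
|---|---|---|
| **ordinary (x,π)** | P(x,y) | π_j |
| **seed i** | π′_i | S_ij |

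Representing (x,π) by (1,x,π,0) and seed i by (0,0,0,e_i) makes Γ_S a Hilbert game. Every strategy is a mixture of seeds and one ordinary strategy.

Take a profile with ordinary parts (x,π) and (y,π′). Let x* and y* be best responses in Γ to y and x. Let the row player deviate to x* with all pairs equal to (1,0). Let the column player deviate to y* with all pairs equal to (0,1).

Ten times the first gain plus seven times the second is an average over four cases. In the last three, the current payoff pair lies in Q, so its weighted sum is at most 10.

- Both are ordinary. The value is (14/5)((8/3)f_R+f_C) ≥ 24/35, by Theorem 4.1.
- Only the column is a seed. The value is at least 10+11/15−10 = 11/15.
- Only the row is a seed. The strategy u=0 shows R(x*,y) ≥ 1/2, so the value is at least 57/15+7−10 = 4/5.
- Both are seeds. The value is at least 17−10 = 7.

Each value is at least 24/35. Dividing by 17, every profile of Γ_S has f ≥ 24/595.

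**Step 3: Build one finite game.** Put η=min{δ,10⁻⁵}. Fix a run in each of the finitely many games Γ_S. For each run and player, take a finite η-net of mixing coefficients in total variation, and record a best response to each net point. Let X₀⊂X and Y₀⊂Y be finite nonempty sets containing every x and y that occurs in a collected or recorded strategy.

The bimatrix game has m rows of each type x∈X₀ and m columns of each type y∈Y₀. Its entries are independent random elements of V with mean P(x,y). By Step 1, we can give every vertex probability at least some γ>0 that does not depend on m.

Given seeds, x∈X₀ and π∈V^k, let A(x,π) be the set of non-seed rows of type x whose entries in the seed columns equal π. Its size is binomial with mean at least γ^k(m−k). The set is independent of the entries in any non-seed column.

Fix a non-seed column of type y. By Hoeffding's inequality, with probability 1−e^{−Ω(m)} the set A(x,π) has size Ω(m), and its average entry in that column is within η of P(x,y) in both coordinates. There are only polynomially many choices of seeds, x, π and column. For large m, some game therefore satisfies all these statements and their analogues for columns. Fix such a game.

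**Step 4: Transfer the runs.** Fix any seeds, with table S. Define a linear map ψ from the mixed strategies of the finite game to Γ_S. It sends seeds to seeds. It sends any other pure strategy to its type together with its entries against the seeds.

Conversely, write each collected or recorded row strategy ξ of Γ_S as a mixture of seeds and strategies (x,π) with π∈V^k. Replace each (x,π) by the uniform distribution on A(x,π), and call the result the *lift* of ξ. Lift columns likewise. Then ψ sends each lift back to its original.

Against any mixed column y′, the payoffs of the lift of ξ are within η of those of ξ against ψ(y′). By linearity it suffices to check pure y′ and the components of ξ. There is equality if either is a seed, and Step 3 covers the other case. The symmetric statement holds for columns.

Answer the calls with the lifts, and show the table from Γ_S. For any primed strategies, Ψ holds at their images under ψ. The blocks are separated, so every entry used by Ψ is within η of its true value. Thus the run is δ-accurate.

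Against any mixing, some recorded response gains at least 24/595−2η in Γ_S. Its lift gains at least 24/595−4η > 1/25. ∎

### 5.3 Payoff-vector queries

So far a block could return its least helpful valid output. We now drop blocks and let the algorithm choose all strategies itself.

An *η-accurate query* is a mixed profile (x,y). Its answer gives the vectors Ry, Cy, Rᵀx and Cᵀx, each entry with error at most η. With O(log N/η²) such queries, multiplicative weights solves zero-sum games to accuracy O(η).

**Theorem 5.4.** *For every η>0 there is c>0 such that the following holds for all large N. For every deterministic algorithm making at most N^c queries, there are an N×N game and η-accurate answers on which its output has f > 1/15.*

*Proof.* Treat the output as a last query, so there are at most q=⌊N^c⌋+1 queries. Put

$$\zeta=\min\{\eta/2,10^{-5}\},\qquad D=\lceil16/\zeta^2\rceil,\qquad c=\frac1{3D},\qquad W=\lceil4q^2/\zeta^2\rceil .$$

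For large N we have W^D ≤ N. We describe the rows; the columns are handled in the same way.

**Step 1: Maintain groups.** Partition the rows into groups. A group g has a nonempty closed convex set Z_g⊂X, a point p_g∈Z_g and a depth d_g. Initially there is one group, with Z_g=X and depth 0.

On a query (x,y), let x̄∈X be the x-average of the rows' current points, and define ȳ likewise. Apply the *tests* R(·,ȳ) and C(·,ȳ) to the rows, and R(x̄,·) and C(x̄,·) to the columns.

To apply a test ℓ, cut each existing set into slabs

$$Z_g^j=\{z\in Z_g:\ |\ell(z)-\ell(p_g)-2j\zeta|\le\zeta\},\qquad j\in\mathbb Z .$$

Group g keeps Z_g⁰ and p_g. Every other nonempty slab becomes a child of depth d_g+1. The child's point is the point of the slab nearest to p_g. There are at most 1/ζ such children.

The *load* of a row is the sum of its probabilities in all queries so far, including the current one. Each child takes from g the W^{D−d_g−1} rows of least load. For the rows now assigned to Z_g^j, report ℓ(p_g)+2jζ.

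The sets Z_g always cover X. Also, every value reported for a row of g is within ζ of the corresponding test throughout Z_g.

**Step 2: There are enough rows.** A child's point p′ satisfies |ℓ(p′)−ℓ(p_g)| ≥ ζ, so ‖p′−p_g‖² ≥ ζ²/2. For every z in the child's set, the nearest-point property gives

$$\|z-p'\|^2\le\|z-p_g\|^2-\zeta^2/2 .$$

Squared distances in X are at most 8, so depths never exceed D.

A group of depth d starts with at least W^{D−d} rows and has at most 2q/ζ ≤ W/2 children in total. It therefore always keeps at least half of its rows.

**Step 3: Little probability moves.** A child takes at most a 2/W fraction of its parent's current rows, and hence of their load. The total load is at most q. Over all 2q tests, the moved load is at most

$$2q\cdot\frac1\zeta\cdot\frac2W\cdot q\le\zeta .$$

So in any one query, the rows that change group during or after it have total probability at most ζ.

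**Step 4: Fix the game.** Assign to each row and column the point of its final group, and take the payoffs from Γ. Write p_i for the point of row i.

For each query, (Ry)_i is within ζ of R(p_i,ȳ) by Step 3. That number is within ζ of the report by Step 1. The other three vectors are treated alike, so all answers are η-accurate.

Consider the last query. A best response to ȳ in Γ lies in some Z_g. For any row i of g,

$$(Ry)_i\ge\max_{z\in X}R(z,\bar y)-3\zeta .$$

Step 3 also gives |xᵀRy−R(x̄,ȳ)| ≤ 2ζ. The same estimates hold for the column player. By Theorem 4.1, f(x,y) ≥ 36/539−5ζ > 1/15. ∎

## 6 Conclusion and Discussion

The standard blocks work regardless of dimension, and this is what limits them. Their specifications can all be met in a game that has no 1/15-NE.

We have not determined the exact limit of the paradigm, and we do not claim that our constants are optimal. The proof of Theorem 5.1 adapts to any Hilbert game, so a game with a larger gap would raise the barrier. Our results also leave open randomized query algorithms and methods that process the whole matrix, such as spectral or semidefinite methods.

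## Appendix A: Missing proofs

### A.1 Proof of Proposition 3.3

**Item 1.** Represent a weighted row strategy by (λ,λx), and a weighted column strategy likewise. These vectors range over the convex hull of {0} and {1}×X, which is weakly compact. Each z_i is a continuous linear function of them with finitely many coordinates. So both feasible sets are convex and weakly compact.

The objective is concave–convex and separately weakly continuous. If both sets are nonempty, the minimax theorem gives a saddle point.

The assertion that no feasible change by one side helps that side has the form (1). So does the assertion that a side has no feasible choice. Neither uses a payoff between two primed strategies.

**Item 2.** The function f is Lipschitz on the complete bounded set X×Y. By Ekeland's principle, some (x,y) satisfies

$$f\big(x+\alpha(x'-x),\,y+\alpha(y'-y)\big)\ge f(x,y)-\alpha\delta\qquad\text{for all }x',y'\text{ and }\alpha\in[0,1].$$

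The set {(R(w,y),R(w,y′)) : w∈X} is compact in ℝ². Hence the right derivative of f_R along this segment at α=0 is

$$\max_w\,[R(w,y')-R(x,y')-R(x',y)+R(x,y)]-f_R(x,y),$$

where w ranges over the best responses to y. The formula for f_C is symmetric.

Suppose f_R(x,y)=f_C(x,y). The derivative of f is then the larger of the two derivatives. So for each (x′,y′), some (ρ,w,z) satisfies (2). The right side of (2) is affine in (x′,y′) and in (ρ,ρw,(1−ρ)z), and it is separately weakly continuous. Both variables range over weakly compact convex sets. The minimax theorem gives one triple that works for all (x′,y′).

If f_R(x,y)>f_C(x,y), the same argument applies with ρ=1. Substituting (x′,y′)=(w,y) in (2) then gives f(x,y) ≤ δ. The remaining case is symmetric.

Since w and z are best responses, f(x,y) can be read from the table. The specification thus has the form (1), and it is separated.

**Item 3.** Take fine finite nets of both players' mixing coefficients, and request a best response to every net point. The table now gives f at every pair of net points. Changing each player's coefficients by at most η in total variation changes f by at most 3η. With η=δ/3, the best pair is δ-optimal.

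**Item 4.** Return strategies whose value is within δ of the supremum. That no other choice improves on them by more than δ is a condition of the form (1). ∎

### A.2 Proof of Step 3 of Lemma 4.2

Let ‖u‖<τ. Put w=u/τ and s=√(1−‖w‖²)∈(0,1]. Then t=T(u)=√(w²+s²), so t ≥ s and t ≥ w pointwise. We have

$$K\|u-b\|^2=K\tau^2(1-s^2)-\kappa\langle w,b\rangle+KM,\qquad p-b=\kappa b-Gb .$$

Hence J(u) = Kτ² + A₁ + A₂ + A₃ − Kτ²s², where

$$A_1=\langle b'-p,t\rangle,\qquad A_2=KM-\langle Gb,t\rangle,\qquad A_3=\kappa\langle t-w,b\rangle .$$

All three terms are nonnegative, the second by (4). It suffices to show that their sum is at least Kτ²s². Let M₀=25τ²/8=225/392.

**Case 1: M ≥ M₀.** By (4), e=Gb/(KM) is a unit vector, so A₂=(KM/2)‖t−e‖². From G ≤ K√(2M) we get b ≥ e√(M/2). Also,

$$t-w=\frac{s^2}{t+w}\ge\frac{s^2}{2t}.$$

Write z=e/t. Using t ≥ s, the integrand of A₂+A₃ is at least

$$s^2\Big[\frac{KM}{2}(1-z)^2+\kappa\sqrt{M/8}\;z\Big]\ \ge\ s^2\Big[\kappa\sqrt{M/8}-\frac{\kappa^2}{16K}\Big],$$

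where we minimized the quadratic over z. Now κ√(M₀/8)=5Kτ²/4 and κ²/(16K)=Kτ²/4. Integrating over [0,1] gives A₂+A₃ ≥ Kτ²s².

**Case 2: M < M₀.** We have Λ(M₀)=16875/19208<0.88, so Φ²>0.12. The function x ↦ √(x²+Φ²)−x is decreasing, and p ≤ ab. Therefore

$$b'-p\ge\sqrt{a^2b^2+\Phi^2}-ab .$$

Put d=(κ/a)(t−w)=(8/15)(t−w), so that 0 ≤ d ≤ t−w. By Cauchy–Schwarz in ℝ², the integrand of A₁+A₃ is at least

$$t\sqrt{a^2b^2+\Phi^2}-(t-d)\,ab\ \ge\ \Phi\sqrt{t^2-(t-d)^2}.$$

Moreover,

$$t^2-(t-d)^2=d(2t-d)\ge d(t+w)=\tfrac8{15}s^2 .$$

Integrating gives A₁+A₃ ≥ √0.064·s > s/4 > (12/49)s² = Kτ²s². ∎
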